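# Nested-precision Variance-reduced Gradient Descent for Low-rank Matrix Recovery from Linear Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the time needed to estimate a rank-$r$ matrix of size $d_1\times d_2$ from $N$ linear measurements. We propose a variance-reduced algorithm that uses stochastically rounded copies of the data, at nested precisions, in place of mini-batches. Under the restricted isometry property alone, it starts from zero and reaches accuracy $\varepsilon$, up to the statistical error, in
$$O\big(Nd_1d_2\cdot\min\{\log 2r,\ \log\log(4/\varepsilon)\}\big)$$
word operations, plus a lower-order term. The bound does not depend on the condition number. For bounded rank it is linear in the size of the input, whereas existing gradient methods need order $\log(1/\varepsilon)$ passes over the data. For Gaussian measurements the statistical error is minimax optimal, and the time is linear at every rank after a slight oversampling. We also prove two lower bounds. Linear time is necessary at the optimal sample size, and the remaining logarithmic factor is necessary for deterministic methods based on approximate gradient differences.

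## 1 Introduction

In matrix sensing, an unknown matrix $\mathbf X^*\in\mathbb R^{d_1\times d_2}$ of rank at most $r$ is observed through $\mathbf y=\mathcal A(\mathbf X^*)+\mathbf e$, where $\mathcal A(\mathbf X)=(\langle\mathbf A_i,\mathbf X\rangle)_{i=1}^N$ and $\mathbf e$ is noise. Most fast methods work with the nonconvex problem
$$\min_{\operatorname{rank}(\mathbf X)\le r}\ \mathcal L(\mathbf X):=\frac1{2N}\|\mathcal A(\mathbf X)-\mathbf y\|_2^2. \tag{1.1}$$
Write $n=d_1d_2$ and $d'=\max\{d_1,d_2\}$. The sensing matrices contain $Nn$ numbers, and we call $\Theta(Nn)$ time one *pass*.

Zhang, Wang and Gu (2017, Theorem 4.5) analyzed the stochastic variance-reduced gradient (SVRG) method for a factored form of (1.1). They assume the restricted isometry property (RIP) with $\delta_{4r}<1/16$, a second RIP for every mini-batch of size $b$, and a good initial point. They obtain linear convergence up to the statistical error at cost $O((N+\kappa^2b)\,n\log(1/\varepsilon))$, where $\kappa$ is the condition number of $\mathbf X^*$. Other gradient methods avoid the dependence on $\kappa$, but they still spend one pass per constant-factor gain in accuracy. To our knowledge, no method was known to need only a constant number of passes, even for $r=1$.

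We reduce the number of passes to $O(\Lambda)$, where
$$\Lambda:=\min\{\log_2(2r),\ \log_2\log_2(4/\varepsilon)\}. \tag{1.2}$$
Our theorem keeps the assumption on $\delta_{4r}$. It needs neither the mini-batch RIP nor an initial point.

The algorithm rests on two observations. First, a variance-reduced update needs only an approximate *difference* of gradients. This difference can be computed from a copy of the data with few bits per entry, and such a copy occupies few machine words. Nesting the snapshots over all precisions gives $O(\log\log(4/\varepsilon))$ passes. Second, the iterates move almost within one fixed linear space, except when the current error is comparable to one of the $r$ singular values of $\mathbf X^*$. Caching the data on this space leaves only $O(\log 2r)$ costly levels in the nesting.

Time is measured on a word RAM with words of $\Theta(\log(Nn/\varepsilon))$ bits. In this model one arithmetic operation at working precision takes constant time, so earlier complexity bounds keep their usual form. Our saving is in word operations and in bit operations. We do not claim a smaller count of exact real operations.

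Section 2 reviews related work, and Section 3 describes the algorithm. Section 4 states the results, which are proved in Section 5. Section 6 concludes.

**Notation.** We assume $1\le r\le\min\{d_1,d_2\}$. The singular values of $\mathbf M$ are $\sigma_1(\mathbf M)\ge\sigma_2(\mathbf M)\ge\cdots$, padded with zeros. We use the norm
$$\|\mathbf M\|_{(2r)}=\Big(\sum_{j\le2r}\sigma_j(\mathbf M)^2\Big)^{1/2}=\max\{\langle\mathbf M,\mathbf Y\rangle:\operatorname{rank}(\mathbf Y)\le2r,\ \|\mathbf Y\|_F\le1\}.$$
It is at most $\|\mathbf M\|_F$, with equality when $\operatorname{rank}(\mathbf M)\le2r$. Put $\mathcal H=\mathcal A^*\mathcal A/N$, $\mathbf W=\mathcal A^*(\mathbf e)/N$ and $\zeta=\|\mathbf W\|_{(2r)}$, so that $\nabla\mathcal L(\mathbf X)=\mathcal H(\mathbf X-\mathbf X^*)-\mathbf W$. For $\mathbf U,\mathbf V$ with orthonormal columns, $T(\mathbf U,\mathbf V)$ is the space of matrices $\mathbf U\mathbf B+\mathbf C\mathbf V^\top$, and $\mathcal P_T$ is the orthogonal projection onto it. We write $\rho_t=2^{-t}$. The letters $c,C$ denote positive absolute constants, and $\operatorname{poly}(w)$ means $O(w^C)$.

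## 2 Related Work

SVRG is due to Johnson and Zhang (2013). Its use for matrix sensing was analyzed by Zhang, Wang and Gu (2017) and later by Han et al. (2022). Singular value projection (Jain et al., 2010) needs $O(\log(1/\varepsilon))$ passes under the RIP, regardless of $\kappa$. Scaled and Riemannian gradient descent have the same rate after a spectral initialization (Tong et al., 2021; Cai et al., 2025; Li and Huang, 2026). Gauss–Newton methods converge quadratically (Zilber and Nadler, 2022; Luo et al., 2024), and Wu et al. (2026) proved this with $O(\kappa^2rd')$ Gaussian measurements. Forming the Jacobian in each of their iterations costs $r$ passes with standard matrix multiplication, and at least one pass in any case. Table 1 compares the leading costs.

| Algorithm | Gaussian sample size | Computational complexity |
|---|---|---|
| SVRG (Zhang, Wang and Gu, 2017) | $O(rd')$ | $O((N+\kappa^2b)\,n\log(1/\varepsilon))$ |
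| Singular value projection (Jain et al., 2010) | $O(rd')$ | $O(Nn\log(1/\varepsilon))$ |
| Scaled GD (Li and Huang, 2026) | $O(\kappa^2rd')$ | $O(Nn\log(1/\varepsilon))$ |
| Gauss–Newton with explicit Jacobians (Wu et al., 2026) | $O(\kappa^2rd')$ | $O(Nn\,r\log\log(1/\varepsilon))$ |
| This paper, any RIP operator | $O(rd')$ | $O(Nn\Lambda)$ |
| This paper, Gaussian operator | $O(rd')$ | $O((N+rd'\Lambda)\,n)$ |

Table 1: Sample sizes and running times, with lower-order terms omitted.

Several of our ingredients have clear precedents. The binary recursion over precisions goes back to the cascade refinement of Kiełbasiński (1981) for linear systems. Nested snapshots, with nested batch sizes, appear in Zhou et al. (2018). De Sa et al. (2018) combined SVRG with low-precision inner iterations, but they retain $\log(1/\varepsilon)$ full-precision passes. Gürel et al. (2018) ran hard thresholding on stochastically rounded data, with an error term due to the rounding. We also use randomized subspace iteration (Halko et al., 2011), the chord method (Kelley, 1995), word packing (Fredman and Willard, 1993) and growing sample sizes (Frostig et al., 2015). Our oracle lower bound uses a resisting oracle in the manner of Nemirovski and Yudin (1983).

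Our contributions are the resulting bound for low-rank recovery, the argument that each level of the recursion needs only $O(r)$ cache rebuilds, and the lower bounds.

## 3 The Proposed Algorithm

Let $w$ be the word length, and assume $\|\mathbf X^*\|_F\le1$. Let $L$ and $\lambda$ be the smallest powers of two with $L\ge\log_2(4/\varepsilon)$ and $\lambda\ge2\log_2w$. The algorithm uses three subroutines, specified in Lemmas 5.1 and 5.2.

- $\mathcal T_k(\mathbf M)$ is an approximate rank-$k$ truncation of $\mathbf M$, and $\mathcal Q_k(\mathbf M)$ is a corresponding orthonormal column basis.
- $\mathcal H_p(\boldsymbol\Delta)$ approximates $\mathcal H(\boldsymbol\Delta)$ to $p$ bits. It costs $O(p/w)$ passes.
- A *cache* is a $p$-bit approximation $\mathcal K$ of $\mathcal P_T\mathcal H\mathcal P_T$. It costs $O(rp/w)$ passes to build and can then be inverted without reading the data.

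A call with parameters $(s,h)$ is a *node* at *level* $h$. Its task is to reduce the error from $\rho_s$ to $\rho_{s+h}$, and it works at precision $p=2\max\{h,\lambda\}$. We call $h$ a *jump level* if $\lambda\le h\le L/r^2$. Each jump level has its own cache.

**Algorithm 1** Nested-precision Variance-reduced Gradient Descent

**Input:** $\{\mathbf A_i,y_i\}_{i=1}^N$, rank $r$, accuracy $\varepsilon$.

Preprocess the data as in Lemma 5.2, compute $\mathbf G_0=\nabla\mathcal L(\mathbf 0)$ at full precision, and set all caches to empty.

**Output:** $\widehat{\mathbf X}=\textsf{Refine}(\mathbf 0,\mathbf G_0,0,L)$, where $\textsf{Refine}(\mathbf X,\mathbf G,s,h)$ is as follows.

1. If $h=1$, let $\mathbf X^+=\mathcal T_r(\mathbf X-\mathbf G)$. Return $\mathbf X^+$ if $\|\mathbf X^+-\mathbf X\|_F\le2\rho_s$, and return $\mathbf X$ otherwise.
2. If $h$ is a jump level, run $\textsf{Jump}(\mathbf X,\mathbf G,s,h)$. If it accepts, return its result. Otherwise record a failure at level $h$. If this level now has $5r+3$ failures, stop the whole algorithm and output $\mathbf X$.
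3. $\mathbf X'=\textsf{Refine}(\mathbf X,\mathbf G,s,h/2)$.
4. $\mathbf G'=\mathbf G+\mathcal H_p(\mathbf X'-\mathbf X)$.
5. $\mathbf X''=\textsf{Refine}(\mathbf X',\mathbf G',s+h/2,h/2)$.
6. If $h$ is a jump level, run $\textsf{Rebuild}(\mathbf X'',s+h,h)$.
7. Return $\mathbf X''$.

Step 4 is the variance-reduced gradient: a snapshot gradient plus a cheap random estimate of $\nabla\mathcal L(\mathbf X')-\nabla\mathcal L(\mathbf X)$. Step 2 tries to replace a whole subtree by one Gauss–Newton step with an old Jacobian, and checks the result.

**Algorithm 2** Cached Gauss–Newton Steps

$\textsf{Rebuild}(\mathbf X,t,h)$:

1. Let $k\in\{0,\dots,r\}$ be the smallest integer with $\|\mathbf X-\mathcal T_k(\mathbf X)\|_F\le5\rho_t$, or $k=r$ if there is none.
2. Set $\mathbf U=\mathcal Q_k(\mathbf X)$, $\mathbf V=\mathcal Q_k(\mathbf X^\top)$ and $T=T(\mathbf U,\mathbf V)$.
3. Build $\mathcal K$ on $T$ at precision $p$, and store $(k,T,\mathcal K)$ at level $h$.

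$\textsf{Jump}(\mathbf X,\mathbf G,s,h)$:

1. Fail if the cache of level $h$ is empty. Otherwise load $(k,T,\mathcal K)$.
2. $\mathbf X^\circ=\mathcal T_k(\mathbf X)$ and $\mathbf G^\circ=\mathbf G+\mathcal H_p(\mathbf X^\circ-\mathbf X)$.
3. $\boldsymbol\Delta=-\mathcal K^{-1}\mathcal P_T\mathbf G^\circ$ and $\mathbf X^+=\mathcal T_r(\mathbf X^\circ+\boldsymbol\Delta)$.
4. $\mathbf G^+=\mathbf G+\mathcal H_p(\mathbf X^+-\mathbf X)$.
5. Accept $\mathbf X^+$ if $\|\mathbf X^+-\mathbf X\|_F\le2\rho_s$ and $\|\mathcal T_{2r}(\mathbf G^+)\|_F\le\rho_{s+h}/2$. Otherwise fail.

## 4 Main Theory

**Definition 4.1.** The operator $\mathcal A$ satisfies the $k$-RIP with parameter $\delta_k$ if every $\mathbf X$ of rank at most $k$ obeys
$$(1-\delta_k)\|\mathbf X\|_F^2\le\|\mathcal A(\mathbf X)\|_2^2/N\le(1+\delta_k)\|\mathbf X\|_F^2 .$$

**Assumption 4.2.** Words have $w=\Theta(\log(2Nn/\varepsilon))$ bits. Integer arithmetic, shifts, bitwise operations, memory access and drawing a random word take unit time. The data are in fixed-point form with $|y_i|\le2^w$, and $O(w)$ bits of any input number can be read in $O(1)$ time.

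Longer words of $O(w)$ bits can be simulated at constant overhead. We therefore take $w$ to be a power of two that is at least $L$, at least $\log_2(Nn)$, and larger than a suitable absolute constant.

**Theorem 4.3.** Let $\operatorname{rank}(\mathbf X^*)\le r$, $\|\mathbf X^*\|_F\le1$ and $\varepsilon\in(0,1]$. Suppose that $\mathcal A$ satisfies the $4r$-RIP with $\delta_{4r}\le1/16$, and let $\mathbf e$ be arbitrary. Under Assumption 4.2, with probability at least $1-2^{-w}$ over its own randomness, Algorithm 1 returns a matrix of rank at most $r$ with
$$\|\widehat{\mathbf X}-\mathbf X^*\|_F\le\varepsilon+324\,\zeta \tag{4.1}$$
in time
$$O(Nd_1d_2\,\Lambda)+Nd'\operatorname{poly}(w). \tag{4.2}$$

**Remark 4.4.** The second term of (4.2) is negligible once $\min\{d_1,d_2\}\ge w^C$. For square matrices and polynomial $N$, this allows every $\varepsilon\ge\exp(-d'^{\,c})$. In that range, with fast integer multiplication, the bit complexity is $Nnw\operatorname{polylog}(w)$, which is quasi-linear in the length of the input. A method that makes $\log(1/\varepsilon)$ full-precision passes uses at least $Nnw\log(1/\varepsilon)$ bit operations. The algorithm needs neither $\kappa$ nor $\zeta$. Any known bound $R\ge\|\mathbf X^*\|_F$ can be used for the normalization, which replaces $\varepsilon$ by $\varepsilon/R$.

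**Remark 4.5.** In the noise model of Zhang, Wang and Gu (2017), their Lemma 5.3 gives $\|\mathbf W\|_2\le C\nu\sqrt{d'/N}$ with high probability, where $\nu$ is the noise level. Hence $\zeta\le C\nu\sqrt{rd'/N}$. Once the right side of (4.1) is below $\sigma_r(\mathbf X^*)/2$, Lemma B.4 bounds the squared distance between the balanced factors by
$$\frac{C}{\sigma_r(\mathbf X^*)}\Big(\varepsilon^2+\frac{\nu^2rd'}{N}\Big).$$
This is the error bound of their Theorem 4.5 without its mini-batch term, and it holds with high probability instead of in expectation.

For Gaussian measurements, the factor $\Lambda$ applies only to $O(rd')$ samples.

**Corollary 4.6.** Let $\mathbf X^*$ be as in Theorem 4.3. Let the $\mathbf A_i$ have i.i.d. standard Gaussian entries, and let $N\ge Crd'$. Let $\mathbf e$ be independent of $\mathcal A$, with independent sub-Gaussian entries of parameter $\nu$. With probability at least $1-2^{1-w}-Ce^{-crd'}$, one can compute a matrix of rank at most $r$ with
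$$\|\widehat{\mathbf X}-\mathbf X^*\|_F\le\varepsilon+C\nu\sqrt{rd'/N}$$
in time $O((N+rd'\Lambda)\,d_1d_2)+rd'^2\operatorname{poly}(w)$.

The statistical term is the minimax rate (Candès and Plan, 2011). The leading cost is linear at every rank as soon as $N\ge rd'\Lambda$.

We next ask whether $\Lambda$ can be removed in general. The following model describes the information that a variance-reduced method uses.

**Definition 4.7.** A *gradient-difference method* receives $\nabla\mathcal L(\mathbf 0)$ exactly and then makes adaptive queries $(\mathbf U,\mathbf V,p)$. Here $\mathbf U,\mathbf V$ have at most $2r$ columns and $p\ge1$ is an integer. The answer is any linear map $\widehat{\mathcal H}$ on $T(\mathbf U,\mathbf V)$ with $\|\widehat{\mathcal H}(\boldsymbol\Delta)-\mathcal H(\boldsymbol\Delta)\|_F\le2^{-p}\|\boldsymbol\Delta\|_F$ on that space. The *cost* of the method is the sum of the precisions $p$. All other computation is free.

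**Theorem 4.8.** Let $\varepsilon=2^{-\ell}$ for an integer $\ell\ge16$, let $\min\{d_1,d_2\}\ge3r\ell^2$, and let $N=d_1d_2$. Suppose a deterministic gradient-difference method has error at most $\varepsilon$ on all noiseless instances of Theorem 4.3, for all valid answers. Then its worst-case cost is at least $c\,\ell\Lambda$.

With exact singular value decompositions, Algorithm 1 is such a method. The proof of Theorem 4.3 bounds its cost by $O(w\Lambda)$, which matches Theorem 4.8 whenever $\varepsilon\le1/(Nn)$.

The last result applies to all algorithms. It shows that linear time is optimal for $N\asymp rd'$ at polynomial accuracy.

**Theorem 4.9.** Consider noiseless standard Gaussian measurements, and let $\varepsilon\le c(Nn)^{-3}$. Suppose a randomized algorithm knows $\mathbf y$ exactly and adaptively reads fewer than $rd'\cdot d_1d_2$ entries of the $\mathbf A_i$, each one exactly. Then for some $\mathbf X^*$ with rank at most $r$ and $\|\mathbf X^*\|_F\le1$, it achieves error at most $\varepsilon$ with probability less than $2/3$.

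## 5 Proofs of the Main Theory

Put $\xi=2^{-4w}$, and note that $2^{-\lambda}\le w^{-2}$ and $\xi\le\rho_L/w^2$. *Full precision* means $O(w)$-bit arithmetic with total Frobenius error at most $\xi$.

The RIP makes $\mathcal A$ injective on a space of dimension $rd'$, namely the matrices supported on $r$ fixed rows or columns. Hence $N\ge rd'$ and $rn\le Nd'$. By Lemma B.1, every $\mathbf X$ of rank at most $r$ satisfies
$$\|\nabla\mathcal L(\mathbf X)-(\mathbf X-\mathbf X^*)\|_{(2r)}\le\tfrac1{16}\|\mathbf X-\mathbf X^*\|_F+\zeta. \tag{5.1}$$

### 5.1 Proof of Theorem 4.3

The proof uses three lemmas, which are proved in Appendix A.

**Lemma 5.1** (Approximate Truncation). Let $\mathbf M$ have $O(w)$-bit entries and let $0\le k\le2r$. In time $rn\operatorname{poly}(w)$ one can compute a matrix $\mathcal T_k(\mathbf M)$ of rank at most $k$, with $O(w)$-bit entries, such that the following holds with probability at least $1-2^{-2w}$. For all $\mathbf Y$ of rank at most $k$,
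$$\|\mathbf M-\mathcal T_k(\mathbf M)\|_{(2r)}\le2\|\mathbf M-\mathbf Y\|_{(2r)}+\xi,\qquad\|\mathcal T_k(\mathbf M)-\mathbf Y\|_{(2r)}\le3\|\mathbf M-\mathbf Y\|_{(2r)}+\xi. \tag{5.2}$$
For $k\le r$, the routine also provides, to any $\operatorname{poly}(w)$ number of bits, a matrix $\mathbf Q=\mathcal Q_k(\mathbf M)$ with $k$ orthonormal columns. The bounds (5.2) hold with $\mathbf Q\mathbf Q^\top\mathbf M$ in place of $\mathcal T_k(\mathbf M)$.

**Lemma 5.2** (Coarse Passes). After preprocessing in time $O(Nn)+Nd'\operatorname{poly}(w)$, the following operations are available for each power of two $p\in[\lambda,2w]$. The preprocessing and each call fail with probability at most $2^{-2w}$.

(a) Given $\boldsymbol\Delta$ of rank at most $2r$ with $O(w)$-bit entries, one can compute $\mathcal H_p(\boldsymbol\Delta)$ with
$$\|\mathcal H_p(\boldsymbol\Delta)-\mathcal H(\boldsymbol\Delta)\|_{(2r)}\le2^{-p}\|\boldsymbol\Delta\|_F+\xi$$
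in time $O(Nnp/w)+Nd'\operatorname{poly}(w)$.

(b) Let $r\le w$ and $T=T(\mathbf U,\mathbf V)$, where $\mathbf U,\mathbf V$ have $k\le r$ columns. In time $O(rNnp/w)+Nd'\operatorname{poly}(w)$ one can build $\mathcal K:T\to T$ with $\|\mathcal K-\mathcal P_T\mathcal H\mathcal P_T\|\le2^{-p}$ and $\|\mathcal K^{-1}\|\le2$ in operator norm. Afterwards $\mathcal K^{-1}\mathcal P_T$ can be applied with error at most $\xi$ in time $Nd'\operatorname{poly}(w)$.

The algorithm visits fewer than $2L$ nodes, and it rebuilds caches only if $r\le w$. It thus makes $O(w^2)$ subroutine calls, each with fresh randomness. From now on we work on the event that the preprocessing and all these calls succeed. This event has probability at least $1-2^{-w}$.

**Lemma 5.3** (Jumps). Consider a call $\textsf{Jump}(\mathbf X,\mathbf G,s,h)$ with $\operatorname{rank}(\mathbf X)\le r$ and
$$\|\mathbf G-\nabla\mathcal L(\mathbf X)\|_{(2r)}\le\rho_{s+h}/w. \tag{5.3}$$

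(a) If it accepts, then $\|\mathbf X^+-\mathbf X^*\|_F\le\frac23\rho_{s+h}+4\zeta$.

(b) Suppose that $\|\mathbf X-\mathbf X^*\|_F\le\rho_s$ and $32\zeta\le\rho_{s+h}$. Suppose the cache came from $\textsf{Rebuild}(\overline{\mathbf X},t,h)$ with $t\le s$ and $\|\overline{\mathbf X}-\mathbf X^*\|_F\le\rho_t$. If $\mathbf X^*$ has no singular value in $[\rho_{s+2h},\rho_{t-2h}]$, then the call accepts.

*Proof of Theorem 4.3.* The iterate changes only at leaves and at accepted jumps, which we call *updates*. Their intervals $[s,s+h]$ tile an initial segment of $[0,L]$. Let $\mathbf X_t$ be the iterate at an endpoint $t$. An update that starts at $s$ moves the iterate by at most $2\rho_s$. Therefore
$$\|\mathbf X_{t'}-\mathbf X_t\|_F\le4\rho_t\qquad\text{for }t'\ge t. \tag{5.4}$$

**Accuracy of the gradients.** By (5.4) and $p\ge h'+\lambda$, Step 4 of a node $(s',h')$ adds an error of at most $4\cdot2^{-p}\rho_{s'}+\xi\le5\rho_{s'+h'}/w^2$. The gradient passed to a node $(s,h)$ carries the initial error $\xi$ and at most one such error from each ancestor. There are at most $\log_2L$ ancestors, and each has $s'+h'\ge s+h$. Since $5\log_2L+1\le w$, inequality (5.3) holds at every node.

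**Convergence above the noise level.** If $\zeta>1/32$, then (5.4) gives an error of at most $5\le160\zeta$, and (4.1) holds. Otherwise let $t^*$ be the largest integer in $[0,L]$ with $\rho_{t^*}\ge32\zeta$. We claim that
$$\|\mathbf X_t-\mathbf X^*\|_F\le\rho_t\qquad\text{at every endpoint }t\le t^*. \tag{5.5}$$
This holds for $t=0$, and accepted jumps preserve it by Lemma 5.3(a). At a leaf with $s+1\le t^*$, inequalities (5.1)–(5.3) give
$$\|\mathbf X^+-\mathbf X^*\|_F\le3\Big(\frac{\rho_s}{16}+\zeta+\frac{\rho_{s+1}}w\Big)+\xi\le\rho_{s+1}.$$
In particular $\|\mathbf X^+-\mathbf X\|_F\le2\rho_s$, so the leaf returns $\mathbf X^+$. This proves (5.5).

**Number of failures.** Fix a jump level $h$. Let $s_1<\dots<s_m$ be the starting points of its failed nodes with $s_j+h\le t^*$. For $j\ge2$, the cache used at $s_j$ was built at $t=s_{j-1}+h$. By (5.5) and Lemma 5.3(b), the interval
$$I_j=[s_{j-1}-h,\ s_j+2h]$$
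contains $-\log_2\sigma$ for some nonzero singular value $\sigma$ of $\mathbf X^*$.

If $I_j$ and $I_{j'}$ meet and $j<j'$, then $(j'-1-j)h\le s_{j'-1}-s_j\le3h$. So each point lies in at most five of these intervals, and $m\le5r+1$. At most one further node of level $h$ has $s<t^*<s+h$. Hence an early stop can occur only at a node with $s\ge t^*$, and the output is always some $\mathbf X_t$ with $t\ge t^*$.

**Final error.** If $t^*=L$, the error is at most $\rho_L\le\varepsilon$. Otherwise $\rho_{t^*}<64\zeta$. Let $t'$ be the first endpoint with $t'\ge t^*$. Either $t'=t^*$, or $t'$ ends an accepted jump. By (5.5) or Lemma 5.3(a), we have $\|\mathbf X_{t'}-\mathbf X^*\|_F\le\rho_{t^*}+4\zeta$. By (5.4), the output has error at most $5\rho_{t^*}+4\zeta\le324\zeta$. This proves (4.1).

**Running time.** The preprocessing and $\mathbf G_0$ have leading cost $O(Nn)$. The truncations and all lower-order terms add up to $Nd'\operatorname{poly}(w)$. We count the remaining cost in units of $Nn/w$. A visited node costs $O(\max\{h,\lambda\})$ units, and a rebuild costs $O(rh)$ units. We must show that the total is $O(w\Lambda)$.

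Suppose first that jump levels exist, and let $h_0>L/(2r^2)$ be the largest one. Each jump level has at most $5r+3$ failures, which gives the following bounds.

- The $O(\log 2r)$ levels $h\ge h_0$ cost $O(L)$ each.
- A level $\lambda\le h<h_0$ has $O(r)$ visited nodes, because their parents failed. These levels cost $O(rh_0)=O(L)$ together.
- The rebuilds cost $\sum_{h\le h_0}O(r^2h)=O(L)$, where the sum is over powers of two.
- Below level $\lambda$ there are $O(r\lambda)$ visited nodes. They cost $O(r\lambda^2)=O(w)$, since $r\le\sqrt w$.

The total is $O(w\log 2r)$. This is $O(w\Lambda)$ because $r^2\le L$.

Suppose now that there is no jump level, so that $r^2>L/\lambda$. The total is $O(L\log L+L\lambda)=O(L\lambda)$. Since $2\le L\le w$, we have $L\lambda=O(w\log L)$. It remains to show $L\lambda=O(w\log 2r)$. This is clear if $L\lambda\le w$. Otherwise $r^2>w/\lambda^2$, which forces $\lambda=O(\log 2r)$. This proves (4.2). $\square$

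### 5.2 Proof of Corollary 4.6

Let $J$ be the largest integer with $2^{-J}N\ge Crd'$, and put $N_j=\lceil2^{j-J}N\rceil$. Let $\mathcal L_j$, $\mathbf W_j$ and $\zeta_j$ refer to the first $N_j$ samples. Obtain $\mathbf Z_0$ by running Algorithm 1 on the first $N_0$ samples with accuracy $\varepsilon/2$. Then compute, at full precision,
$$\mathbf Z_j=\mathcal T_r\big(\mathbf Z_{j-1}-\nabla\mathcal L_j(\mathbf Z_{j-1})\big),\qquad j=1,\dots,J.$$
Since $\sum_jN_j=O(N)$ and $J\le w$, the time is as claimed.

Outside an event of probability $\sum_jCe^{-cN_j}$, every prefix has $\delta_{4r}\le1/16$ by Lemma B.3, and its noise vector has norm at most $C\nu\sqrt{N_j}$ by Bernstein's inequality. Given such a noise vector, $\mathbf W_j$ has i.i.d. centered Gaussian entries of variance at most $C\nu^2/N_j$. The norm $\|\cdot\|_{(2r)}$ is 1-Lipschitz, and its mean on a standard Gaussian matrix is at most $2\sqrt{2rd'}$. Gaussian concentration and a union bound then give
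$$\zeta_j\le C\nu\sqrt{rd'(1+J-j)/N_j}\qquad\text{for all }j,$$
except with probability $Ce^{-rd'}$.

By (5.1) and (5.2), the errors $a_j=\|\mathbf Z_j-\mathbf X^*\|_F$ satisfy $a_j\le\frac3{16}a_{j-1}+3\zeta_j+4\xi$. Also $a_0\le\varepsilon/2+324\zeta_0$. Hence
$$a_J\le\varepsilon+C\nu\sqrt{\frac{rd'}N}\sum_{i\ge0}\Big(\frac{3\sqrt2}{16}\Big)^i\sqrt{1+i},$$
and the series converges. $\square$

### 5.3 Proof of Theorem 4.8

Any symmetric $\mathcal H$ with $\|\mathcal H-\mathcal I\|\le1/16$ comes from the admissible operator $\mathcal A=\sqrt N\,\mathcal H^{1/2}$. We may therefore specify an instance by $\mathcal H$ and $\mathbf Y=-\nabla\mathcal L(\mathbf 0)$, with $\mathbf X^*=\mathcal H^{-1}(\mathbf Y)$.

First let $\mathbf Y$ be a rank-one matrix of unit norm, and compare $\mathcal H=\mathcal I$ with $\mathcal H=(1+8\varepsilon)\mathcal I$. The two solutions are more than $2\varepsilon$ apart. The answer $\mathcal I$ is valid for both whenever $p\le\ell-3$. So the worst-case cost is at least $\ell-2$, and we may assume $\Lambda\ge14$.

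Let $S$ be the set of powers of two in $[\max\{4,\ell/r\},\ \ell/8]$. Then $|S|\ge\Lambda-7$. For $m\in S$ put $J_m=\lfloor\ell/(4m)\rfloor\ge2$, and note that $\sum_mJ_m\le r/2$. For each $m$ we use a chain of matrices $\mathbf E_{m,j}=\mathbf u_{m,j}\mathbf v_{m,j}^\top$, $1\le j\le J_m$. All the $\mathbf u_{m,j}$ are orthonormal, and so are all the $\mathbf v_{m,j}$. Define
$$\mathcal H=\mathcal I-\sum_{m\in S}2^{-m-1}\sum_{j<J_m}\big(\mathbf E_{m,j}\otimes\mathbf E_{m,j+1}+\mathbf E_{m,j+1}\otimes\mathbf E_{m,j}\big),\qquad\mathbf Y=\frac1{2\ell}\sum_{m\in S}\mathbf E_{m,1}.$$
We call each term of the inner sum a *link*. Different chains act on orthogonal subspaces, and any set of links of chain $m$ contributes an operator of norm at most $2^{-m}\le1/16$. The solution lies in the span of the $\mathbf E_{m,j}$ and has norm at most one, so the instance is admissible. All terms of the Neumann series for $\mathcal H^{-1}(\mathbf Y)$ have nonnegative coefficients. Thus
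$$\langle\mathbf X^*,\mathbf E_{m,J_m}\rangle\ge\frac{2^{-(m+1)J_m}}{2\ell}\ge\frac{2^{-\ell/2}}{2\ell}>\varepsilon. \tag{5.6}$$

The adversary initially fixes only the $\mathbf E_{m,1}$. On a query $(\mathbf U,\mathbf V,p)$, it fixes the next element of each incomplete chain with $m\le p$. It chooses the new vectors orthogonal to the earlier ones and to all columns queried so far, including the present query. It answers with the identity minus the links whose two ends are fixed. The dimension suffices for $\ell^2$ queries, and a method that makes more has cost above $\ell^2\ge\ell\Lambda$.

This answer is valid for every later completion of the chains by the same orthogonality rule. For $m\le p$, the omitted links involve only elements orthogonal to $T(\mathbf U,\mathbf V)$, so they vanish on that space. The omitted links of the chains with $m>p$ have total norm at most $2^{-p}$.

Suppose the method stops while chain $m$ is incomplete. Complete all chains. Both signs of $\mathbf u_{m,J_m}$ are consistent with the answers, and by (5.6) the two solutions are more than $2\varepsilon$ apart. A correct method must therefore make at least $J_m-1\ge\ell/(16m)$ queries with $p\ge m$, for each $m\in S$. Since $p\ge\frac12\sum_{m\in S,\,m\le p}m$, its cost is at least $|S|\,\ell/32\ge\ell\Lambda/64$. $\square$

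### 5.4 Proof of Theorem 4.9

Assume $d_2=d'$. For $\boldsymbol\theta\in\mathbb R^{r\times d_2}$, let $\mathbf X(\boldsymbol\theta)\in\mathbb R^{d_1\times d_2}$ repeat the rows of $\boldsymbol\theta$ in a fixed way, using each row at least once. Draw the entries of $\boldsymbol\theta$ independently and uniformly from $[1,2]$, and set $\mathbf X^*=\mathbf X(\boldsymbol\theta)/(2\sqrt n)$. It suffices to bound the average success probability of a deterministic algorithm.

Call the set of entries that the algorithm reads its *pattern*. Fewer than $rd'$ matrices are read completely. So there is a $\mathbf v\in\mathbb R^{r\times d_2}$ of unit Frobenius norm with $\langle\mathbf A_i,\mathbf X(\mathbf v)\rangle=0$ for all of them. Choose $\mathbf v$ as a measurable function of those matrices. For every other $i$, let $j_i$ be the first unread position of $\mathbf A_i$.

Put $\tau=c_1(Nn)^{-2}$ for a small constant $c_1$. Let $\Phi$ replace $\boldsymbol\theta$ by $\boldsymbol\theta+\tau\mathbf v$ and subtract
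$$\frac{\tau\langle\mathbf A_i,\mathbf X(\mathbf v)\rangle}{\mathbf X(\boldsymbol\theta+\tau\mathbf v)_{j_i}}$$
from each entry $(\mathbf A_i)_{j_i}$. This preserves $\mathbf y$ and all entries read, and hence also the pattern and the output. It moves $\mathbf X^*$ by at least $\tau/(2\sqrt n)>2\varepsilon$.

Let $\mathcal G$ be the event that all entries of $\boldsymbol\theta$ lie in $[1+\tau,2-\tau]$ and $\sum_i\|\mathbf A_i\|_F^2\le100Nn$. Then $\mathbb P(\mathcal G)\ge0.98$. Fix a pattern and all entries other than the $(\mathbf A_i)_{j_i}$. On $\mathcal G$, the map $\Phi$ is then injective and triangular, with Jacobian determinant
$$\prod_i\frac{\mathbf X(\boldsymbol\theta)_{j_i}}{\mathbf X(\boldsymbol\theta+\tau\mathbf v)_{j_i}}\ge(1-\tau)^N .$$
It changes the Gaussian log-density by $O(\tau Nn^{3/2})=O(c_1)$. Different patterns have disjoint images. Therefore $\mathbb P(\Phi(\mathcal B))\ge0.99\,\mathbb P(\mathcal B)$ for every event $\mathcal B\subseteq\mathcal G$.

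Let $\mathcal S$ be the event of success. It is disjoint from $\Phi(\mathcal S\cap\mathcal G)$. Hence $\mathbb P(\mathcal S)+0.99\,(\mathbb P(\mathcal S)-0.02)\le1$, which gives $\mathbb P(\mathcal S)<2/3$. $\square$

## 6 Conclusions

Under the restricted isometry property, matrix sensing can be solved up to the statistical error in $O(\min\{\log 2r,\log\log(4/\varepsilon)\})$ passes, for any condition number and without an initialization procedure. For bounded rank and optimal sample size, this running time is optimal among all algorithms at polynomial accuracy. For growing rank, the matching lower bound covers deterministic gradient-difference methods only, and extending it to all algorithms is open. We have not optimized the exponent of the lower-order term or tested the method numerically.

## A Proofs of Technical Lemmas

We use one elementary fact about rounding. Consider a sequence of $\operatorname{poly}(w)$ matrix additions and multiplications whose exact operands have norm at most $2^{\operatorname{poly}(w)}$. Each step enlarges existing errors by a factor of at most $2^{\operatorname{poly}(w)}$. So the result can be computed to any accuracy $2^{-\operatorname{poly}(w)}$ with fixed-point numbers of $\operatorname{poly}(w)$ bits.

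### A.1 Proof of Lemma 5.1

The second bound in (5.2) follows from the first by the triangle inequality. The case $k=0$ is trivial, and any $k>\min\{d_1,d_2\}$ may be replaced by $\min\{d_1,d_2\}$.

Put $\mu=2^{-6w}$ and $\mathbf B=\mathbf M\mathbf M^\top+\mu^2\mathbf I$. Write its eigendecomposition as $\mathbf O_1\mathbf D_1\mathbf O_1^\top+\mathbf O_2\mathbf D_2\mathbf O_2^\top$, where $\mathbf D_1$ holds the top $k$ eigenvalues. Let $\boldsymbol\Omega\in\mathbb R^{d_1\times k}$ have i.i.d. entries uniform on $\{1,\dots,2^{3w}\}$, and put $\boldsymbol\Omega_i=\mathbf O_i^\top\boldsymbol\Omega$.

The distance from the $j$th column of $\boldsymbol\Omega_1$ to the span of the others is at least $|\langle\mathbf a,\boldsymbol\omega_j\rangle|$. Here $\boldsymbol\omega_j$ is the $j$th column of $\boldsymbol\Omega$, and $\mathbf a$ is a unit vector independent of it. Some coordinate of $\mathbf a$ has size at least $1/\sqrt{d_1}$. So the distance is below $1/(2\sqrt{d_1})$ with probability at most $2^{-3w}$. The row norms of $\boldsymbol\Omega_1^{-1}$ are the reciprocals of these distances. Hence, with probability at least $1-2^{-2w}$,
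$$\Gamma:=1+\|\boldsymbol\Omega\|_2\|\boldsymbol\Omega_1^{-1}\|_2\le4^q$$
for a fixed integer $q=O(w)$.

Let $\mathbf Q$ be the orthonormal polar factor of $\mathbf B^q\boldsymbol\Omega$, and let $\mathbf P=\mathbf I-\mathbf Q\mathbf Q^\top$. Since $\mathbf P\mathbf B^q\boldsymbol\Omega=\mathbf 0$,
$$\mathbf P\mathbf B^q=\mathbf P\mathbf B^q(\mathbf I-\boldsymbol\Omega\boldsymbol\Omega_1^{-1}\mathbf O_1^\top)=\mathbf P\mathbf O_2\mathbf D_2^q(\mathbf O_2^\top-\boldsymbol\Omega_2\boldsymbol\Omega_1^{-1}\mathbf O_1^\top).$$
For unit $\mathbf x$, Jensen's inequality gives $\|\mathbf M^\top\mathbf x\|_2^{2q}\le\mathbf x^\top\mathbf B^q\mathbf x$. The Courant–Fischer formula on the range of $\mathbf P$ therefore yields
$$\sigma_j(\mathbf P\mathbf M)^{2q}\le\sigma_j(\mathbf P\mathbf B^q\mathbf P)\le\Gamma\,\big(\sigma_{k+j}(\mathbf M)^2+\mu^2\big)^q .$$
By Weyl's inequality, $\sigma_j(\mathbf P\mathbf M)\le2\sigma_j(\mathbf M-\mathbf Y)+2\mu$ for every $\mathbf Y$ of rank at most $k$. Thus $\|\mathbf P\mathbf M\|_{(2r)}\le2\|\mathbf M-\mathbf Y\|_{(2r)}+\xi/2$. Define $\mathcal T_k(\mathbf M)$ as the product of $\mathbf Q$ and $\mathbf Q^\top\mathbf M$, each rounded to $O(w)$ bits. This keeps the rank at most $k$ and adds an error of at most $\xi/2$.

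It remains to compute $\mathbf Q$. Forming $\mathbf B^q\boldsymbol\Omega$ takes $O(qkn)$ arithmetic operations. After scaling, its singular values lie in $[2^{-O(w^2)},1]$. The Newton–Schulz iteration $\mathbf F\leftarrow\mathbf F(3\mathbf I-\mathbf F^\top\mathbf F)/2$ keeps the singular vectors and maps each singular value $x$ to $x'=x(3-x^2)/2$. We have $x'\ge11x/8$ for $x\le1/2$, and $0\le1-x'\le\frac32(1-x)^2$ on $[0,1]$. So $\operatorname{poly}(w)$ iterations suffice, each with $O(d_1k^2)=O(kn)$ arithmetic operations. $\square$

### A.2 Proof of Lemma 5.2

View $\mathcal A$ as an $N\times n$ matrix. Put $\eta=w2^{-2p}$. Since $2^p\ge w^2$ and $w$ is large, every quantity of order $\eta$ below is at most $2^{-p}$.

**Packing.** We use long words of $\bar w=16w$ bits. Let $f\le\bar w$ be a power of two. A block of $\bar w$ integers in $[0,2^f)$, indexed from zero, is stored *at width $f$* in $f$ long words. Entry $i$ occupies field $\lfloor i/f\rfloor$ of word $i\bmod f$. Separating the even and odd fields, by masks and a shift, converts width $f$ to width $2f$ in $O(f)$ operations. The reverse conversion has the same cost.

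Consider an $m\times s$ matrix whose columns are stored at width $f\le\bar w/2$, and an integer vector with entries of size less than $2^f$. We claim that their product can be computed exactly in time
$$O\big((m/w+1)(sf+w)\big). \tag{A.1}$$
Treat the positive and negative entries of the vector separately, and consider one block of $\bar w$ rows. Double the width of each column and multiply its words by the corresponding scalar. Then repeatedly double the width and add the vectors in groups of four, until the width is $\bar w$. Finally add the remaining vectors entry by entry. No field overflows. Round $j$ costs $O((s4^{-j}+1)f2^j)$, so the block costs $O(sf+w)$. This proves (A.1).

**Rounded copies.** Read $\mathcal A$ to $8w$ fractional bits. This changes it by at most $2^{-7w}$ in operator norm. By the RIP, each column has squared norm at most $17N/16$. So at most $2Nn/w^2$ entries exceed $w$ in size. Keep these in a separate list, and replace them by zero in the matrix.

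At precision $p$, a remaining entry is a multiple $a\in[-w,w]$ of $2^{-2p}$. It is stored as the integer $(a+w)2^{2p}\le2^{3p}$ at width $4p$. We start from $p=4w$. To pass from precision $2p$ to $p$, add an independent uniform $2p$-bit integer to each field, discard the low $2p$ bits, and halve the width. This is unbiased rounding, and it takes $O(1)$ operations per word. The number of words halves at each step, so all copies together take time $O(n(N+w))+\operatorname{poly}(w)$.

Let $\mathcal A_p$ be the copy at precision $p$ plus the listed entries. We construct $\mathcal A_p'$ in the same way, with rows packed instead of columns.

The rounding errors of different entries are independent, centered and at most $2^{1-2p}$ in size. Call the error operator $\mathcal E$. For a fixed unit vector $\mathbf z$ and a fixed unit matrix $\boldsymbol\Delta$, Hoeffding's inequality gives
$$\mathbb P\big(|\langle\mathbf z,\mathcal E(\boldsymbol\Delta)\rangle|>\eta\sqrt N\big)\le2e^{-w^2N/8}.$$
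Take $1/8$-nets of the unit sphere of $\mathbb R^N$ and of the unit matrices of rank at most $2r$. By Lemma B.2 and $N\ge rd'$, they have $e^{O(N)}$ elements. A difference of two matrices of rank at most $2r$ splits into two orthogonal matrices of rank at most $2r$. It follows that the supremum is at most twice the maximum over the nets. Hence, with probability at least $1-2^{-2w}$, for all $p$ and all $\boldsymbol\Delta$ of rank at most $2r$,
$$\|(\mathcal A_p-\mathcal A)(\boldsymbol\Delta)\|_2\le3\eta\sqrt N\|\boldsymbol\Delta\|_F,\qquad\|\mathcal A_p(\boldsymbol\Delta)\|_2\le2\sqrt N\|\boldsymbol\Delta\|_F, \tag{A.2}$$
and the same holds for $\mathcal A_p'$.

**Rounded vectors.** For a nonzero $\mathbf x\in\mathbb R^s$, let $\alpha$ be the power of two in $[\|\mathbf x\|_2/\sqrt s,\ 2\|\mathbf x\|_2/\sqrt s)$. Obtain $\hat{\mathbf x}$ by independent unbiased rounding to multiples of $\alpha2^{-2p}$. Then $\|\hat{\mathbf x}-\mathbf x\|_2\le2^{1-2p}\|\mathbf x\|_2$.

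At most $s/w^2$ coordinates of $\mathbf x$ exceed $w\alpha$ in size. For each of these we unpack the corresponding column and multiply directly, in time $O(m+w)$. After scaling, the other coordinates are integers of size at most $w2^{2p}<2^{4p}$. So any $m\times s$ packed submatrix can be multiplied by $\hat{\mathbf x}$ exactly, within the time (A.1) for $f=4p$. Each listed entry adds $O(1)$ time.

**Part (a).** Compute $\mathbf z=\mathcal A_p(\widehat{\boldsymbol\Delta})$, and return $(\mathcal A_p')^*(\hat{\mathbf z})/N$ at full precision. The time bound follows from (A.1).

The vector $\mathcal A_p(\widehat{\boldsymbol\Delta}-\boldsymbol\Delta)$ is a sum of $n$ independent centered vectors. By (A.2), each has norm at most $2\sqrt N\alpha2^{-2p}$. The squares of these bounds sum to at most $16N2^{-4p}\|\boldsymbol\Delta\|_F^2$. By the bounded differences inequality, the sum has norm $O(\eta\sqrt N\|\boldsymbol\Delta\|_F)$ except with probability $e^{-w^2}$. Together with (A.2), this gives $\|\hat{\mathbf z}-\mathcal A(\boldsymbol\Delta)\|_2=O(\eta\sqrt N\|\boldsymbol\Delta\|_F)$. For every unit $\mathbf Y$ of rank at most $2r$, a second use of (A.2) gives
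$$\tfrac1N\big|\langle\hat{\mathbf z},\mathcal A_p'(\mathbf Y)\rangle-\langle\mathcal A(\boldsymbol\Delta),\mathcal A(\mathbf Y)\rangle\big|=O(\eta\|\boldsymbol\Delta\|_F).$$
Taking the maximum over $\mathbf Y$ proves (a).

**Part (b).** Round the columns of $\mathbf U$ and $\mathbf V$ as above. Since $r\le w$, the results $\widehat{\mathbf U},\widehat{\mathbf V}$ are within $\eta$ of $\mathbf U,\mathbf V$ in Frobenius norm. Let $\mathbf A_{p,i}$ be the sensing matrices of $\mathcal A_p$, and store all $\widehat{\mathbf U}^\top\mathbf A_{p,i}$ and $\mathbf A_{p,i}\widehat{\mathbf V}$. This takes $kd_2$ products with $N\times d_1$ submatrices and $kd_1$ products with $N\times d_2$ submatrices. By (A.1), the time is as claimed.

Write $\boldsymbol\Delta\in T$ as $\mathbf U\mathbf B+\mathbf C\mathbf V^\top$, with $\mathbf B=\mathbf U^\top\boldsymbol\Delta$ and $\mathbf C=(\mathbf I-\mathbf U\mathbf U^\top)\boldsymbol\Delta\mathbf V$. Define
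$$\mathcal J(\boldsymbol\Delta)=N^{-1/2}\mathcal A_p(\widehat{\mathbf U}\mathbf B+\mathbf C\widehat{\mathbf V}^\top),\qquad\mathcal K=\mathcal J^*\mathcal J .$$
Both $\boldsymbol\Delta$ and $(\widehat{\mathbf U}-\mathbf U)\mathbf B+\mathbf C(\widehat{\mathbf V}-\mathbf V)^\top$ have rank at most $2r$. So (A.2) shows that $\mathcal J$ is within $O(\eta)$ of $N^{-1/2}\mathcal A$ on $T$. Hence $\|\mathcal K-\mathcal P_T\mathcal H\mathcal P_T\|\le2^{-p}$, and the RIP gives $\|\mathcal K-\mathcal I\|\le1/8$ on $T$. In particular $\|\mathcal K^{-1}\|\le2$, and $O(w)$ terms of the Neumann series for $\mathcal K^{-1}$ give accuracy $\xi$. With the stored products, each term takes $O(Nrd'+rn)$ arithmetic operations. $\square$

### A.3 Proof of Lemma 5.3

Write $\rho=\rho_{s+h}$. At a jump level we have $r\le w$, $2^{-h}\le w^{-2}$ and $2^{-p}\rho_s\le\rho/w^2$.

**Part (a).** Suppose $\|\mathbf X^+-\mathbf X\|_F\le2\rho_s$. By (5.3) and Lemma 5.2(a), $\|\mathbf G^+-\nabla\mathcal L(\mathbf X^+)\|_{(2r)}\le2\rho/w$. Apply (5.1), and then (5.2) with $k=2r$ and $\mathbf Y=\mathbf X^+-\mathbf X^*$. This gives
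$$\Big|\,\|\mathcal T_{2r}(\mathbf G^+)\|_F-\|\mathbf X^+-\mathbf X^*\|_F\Big|\le\frac3{16}\|\mathbf X^+-\mathbf X^*\|_F+3\zeta+\frac{7\rho}w. \tag{A.3}$$
If the call accepts, then $\frac{13}{16}\|\mathbf X^+-\mathbf X^*\|_F\le\rho/2+3\zeta+7\rho/w$, which proves (a).

**Part (b).** Let $k^*$ be the number of singular values of $\mathbf X^*$ above $2^{2h}\rho_t$. Let $\mathbf X^\sharp$ be the best rank-$k^*$ approximation of $\mathbf X^*$. The assumed gap gives
$$\|\mathbf X^*-\mathbf X^\sharp\|_F\le\sqrt r\,\rho_{s+2h}\le\rho/w .$$
Hence $\|\overline{\mathbf X}-\mathbf X^\sharp\|_F\le2\rho_t$ and $\|\mathbf X-\mathbf X^\sharp\|_F\le2\rho_s$.

We first check that the cache has $k=k^*$. By (5.2), $\|\overline{\mathbf X}-\mathcal T_{k^*}(\overline{\mathbf X})\|_F\le5\rho_t$. For $j<k^*$, on the other hand,
$$\|\overline{\mathbf X}-\mathcal T_j(\overline{\mathbf X})\|_F\ge\sigma_{k^*}(\overline{\mathbf X})\ge(2^{2h}-1)\rho_t>5\rho_t .$$
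So $k=k^*$. Lemma 5.1 now gives
$$\|(\mathbf I-\mathbf U\mathbf U^\top)\overline{\mathbf X}\|_F\le5\rho_t,\qquad\|\overline{\mathbf X}(\mathbf I-\mathbf V\mathbf V^\top)\|_F\le5\rho_t,\qquad\|\mathbf X^\circ-\mathbf X^\sharp\|_F\le7\rho_s .$$

Next we show that $\mathbf X^\sharp-\mathbf X^\circ$ lies almost in $T$. If $k=0$, this difference is zero. Otherwise write $\mathbf Y=\mathbf X^\sharp$ and $\mathbf Z=\mathbf X^\circ$ in $2\times2$ block form with respect to $(\mathbf U,\mathbf U_\perp)$ and $(\mathbf V,\mathbf V_\perp)$. Both matrices are within $9\rho_t$ of $\overline{\mathbf X}$. So their second block row and second block column have Frobenius norm at most $14\rho_t$. Their upper left blocks therefore have smallest singular value at least $(2^{2h}-35)\rho_t\ge2^{2h-1}\rho_t$.

Both matrices have rank at most $k$, so $\mathbf Y_{22}=\mathbf Y_{21}\mathbf Y_{11}^{-1}\mathbf Y_{12}$, and likewise for $\mathbf Z$. Put $\mathbf F=\mathbf Y_{11}^{-1}\mathbf Y_{12}$ and $\mathbf F'=\mathbf Z_{21}\mathbf Z_{11}^{-1}$. These have norm at most $\theta=28\cdot2^{-2h}\le1$, and
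$$\mathbf Y_{22}-\mathbf Z_{22}=(\mathbf Y_{21}-\mathbf Z_{21})\mathbf F+\mathbf F'(\mathbf Z_{11}-\mathbf Y_{11})\mathbf F+\mathbf F'(\mathbf Y_{12}-\mathbf Z_{12}).$$
Thus $\|\mathbf Y_{22}-\mathbf Z_{22}\|_F\le21\theta\rho_s\le\rho/w$.

Now put $\mathbf D=\mathbf X^*-\mathbf X^\circ$ and
$$\mathbf D_\perp=\mathbf D-\mathcal P_T\mathbf D=(\mathbf I-\mathbf U\mathbf U^\top)\mathbf D(\mathbf I-\mathbf V\mathbf V^\top).$$
We have shown that $\|\mathbf D\|_F\le8\rho_s$ and $\|\mathbf D_\perp\|_F\le2\rho/w$. Also $\mathbf D_\perp$ has rank at most $2r$. Since $\|\mathbf X^\circ-\mathbf X\|_F\le9\rho_s$, we have $\|\mathbf G^\circ-\nabla\mathcal L(\mathbf X^\circ)\|_{(2r)}\le2\rho/w$. The exact step $\boldsymbol\Delta$ satisfies
$$\mathcal K(\boldsymbol\Delta-\mathcal P_T\mathbf D)=(\mathcal P_T\mathcal H-\mathcal K)\mathcal P_T\mathbf D+\mathcal P_T\mathcal H(\mathbf D_\perp)+\mathcal P_T\big(\nabla\mathcal L(\mathbf X^\circ)-\mathbf G^\circ\big)+\mathcal P_T\mathbf W .$$
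Every matrix in $T$ has rank at most $2r$, so $\|\mathcal P_T\mathbf M\|_F\le\|\mathbf M\|_{(2r)}$ for all $\mathbf M$. By Lemma 5.2(b), Lemma B.1 and the bounds above, the first three terms are $O(\rho/w)$. The last term is at most $\zeta$. Since $\|\mathcal K^{-1}\|\le2$, the computed step satisfies
$$\|\mathbf X^\circ+\boldsymbol\Delta-\mathbf X^*\|_F\le2\zeta+O(\rho/w).$$
By (5.2) and $\zeta\le\rho/32$, we get $\|\mathbf X^+-\mathbf X^*\|_F\le6\zeta+O(\rho/w)\le\rho/4$. In particular $\|\mathbf X^+-\mathbf X\|_F\le2\rho_s$. Finally, (A.3) gives
$$\|\mathcal T_{2r}(\mathbf G^+)\|_F\le\Big(\frac{19}{64}+\frac3{32}+\frac7w\Big)\rho\le\frac\rho2 ,$$
so the call accepts. $\square$

## B Auxiliary Lemmas

**Lemma B.1** (Candès, 2008, in matrix form). If $\mathcal A$ satisfies the $2k$-RIP, then $|\langle\mathcal H(\mathbf X)-\mathbf X,\mathbf Y\rangle|\le\delta_{2k}\|\mathbf X\|_F\|\mathbf Y\|_F$ for all $\mathbf X,\mathbf Y$ of rank at most $k$.

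**Lemma B.2** (Candès and Plan, 2011). For $\beta\in(0,1)$, the set of $d_1\times d_2$ matrices of rank at most $k$ and unit Frobenius norm has a $\beta$-net of size at most $(9/\beta)^{(d_1+d_2+1)k}$.

**Lemma B.3** (Candès and Plan, 2011). If the $\mathbf A_i$ have i.i.d. standard Gaussian entries and $N\ge Crd'$, then $\delta_{4r}\le1/16$ with probability at least $1-Ce^{-cN}$.

**Lemma B.4** (Tu et al., 2016). Let $\mathbf M=\mathbf U\boldsymbol\Sigma\mathbf V^\top$ and $\mathbf M'=\mathbf U'\boldsymbol\Sigma'\mathbf V'^\top$ be compact singular value decompositions of rank-$r$ matrices with $\|\mathbf M-\mathbf M'\|_2\le\sigma_r(\mathbf M)/2$. Then
$$\min_{\mathbf R^\top\mathbf R=\mathbf I_r}\big\|[\mathbf U';\mathbf V']\boldsymbol\Sigma'^{1/2}-[\mathbf U;\mathbf V]\boldsymbol\Sigma^{1/2}\mathbf R\big\|_F^2\le\frac2{\sqrt2-1}\cdot\frac{\|\mathbf M'-\mathbf M\|_F^2}{\sigma_r(\mathbf M)} .$$

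## References

- Cai, J.-F., Wu, T. and Xia, R. (2025). Fast non-convex matrix sensing with optimal sample complexity. *UAI*.
- Candès, E. J. (2008). The restricted isometry property and its implications for compressed sensing. *Comptes Rendus Mathématique*.
- Candès, E. J. and Plan, Y. (2011). Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Transactions on Information Theory*.
- De Sa, C. et al. (2018). High-accuracy low-precision training. arXiv:1803.03383.
- Fredman, M. L. and Willard, D. E. (1993). Surpassing the information theoretic bound with fusion trees. *Journal of Computer and System Sciences*.
- Frostig, R., Ge, R., Kakade, S. M. and Sidford, A. (2015). Competing with the empirical risk minimizer in a single pass. *COLT*.
- Gürel, N. M. et al. (2018). Compressive sensing using iterative hard thresholding with low precision data representation. arXiv:1802.04907.
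- Halko, N., Martinsson, P.-G. and Tropp, J. A. (2011). Finding structure with randomness. *SIAM Review*.
- Han, N., Nie, J., Lu, J. and Ng, M. K. (2022). Stochastic variance reduced gradient for affine rank minimization problem. arXiv:2211.02802.
- Jain, P., Meka, R. and Dhillon, I. S. (2010). Guaranteed rank minimization via singular value projection. *NIPS*.
- Johnson, R. and Zhang, T. (2013). Accelerating stochastic gradient descent using predictive variance reduction. *NIPS*.
- Kelley, C. T. (1995). *Iterative Methods for Linear and Nonlinear Equations*. SIAM.
- Kiełbasiński, A. (1981). Iterative refinement for linear systems in variable-precision arithmetic. *BIT*.
- Li, Z. and Huang, M. (2026). Scaled gradient descent for ill-conditioned low-rank matrix recovery with optimal sampling complexity. arXiv:2604.00060.
- Luo, Y., Huang, W., Li, X. and Zhang, A. R. (2024). Recursive importance sketching for rank constrained least squares. *Operations Research*.
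- Nemirovski, A. and Yudin, D. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.
- Tong, T., Ma, C. and Chi, Y. (2021). Accelerating ill-conditioned low-rank matrix estimation via scaled gradient descent. *JMLR*.
- Tu, S., Boczar, R., Simchowitz, M., Soltanolkotabi, M. and Recht, B. (2016). Low-rank solutions of linear matrix equations via Procrustes flow. *ICML*.
- Wu, X., Cai, J.-F., Xu, Z. and Yang, Z. (2026). Rank-optimal sample complexity of Riemannian Gauss–Newton for low-rank matrix recovery. arXiv:2611.01542.
- Zhang, X., Wang, L. and Gu, Q. (2017). Stochastic variance-reduced gradient descent for low-rank matrix recovery from linear measurements. arXiv:1701.00481.
- Zhou, D., Xu, P. and Gu, Q. (2018). Stochastic nested variance reduction for nonconvex optimization. *NeurIPS*.
- Zilber, P. and Nadler, B. (2022). GNMR: A provable one-line algorithm for low rank matrix recovery. *SIAM Journal on Mathematics of Data Science*.
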